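# One projection and three random variables: A short proof that uncertainty sampling can lose to uniform sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Ţifrea, Clarysse and Yang bounded the error of the high-dimensional max-margin classifier under uncertainty, oracle and uniform sampling, and concluded that choosing which labels to buy can hurt. We derive bounds for all three strategies from one exact formula. An orthogonal projection expresses the error through three scalars, and a change of basis gives their joint law in terms of two chi variables and one normal variable. The bounds then need no random matrix theory. As printed, however, each of the three original bounds is false for some parameters. We give counterexamples and prove a corrected theorem in the same model, with success probabilities at least as large.

**Keywords:** active learning, max-margin classifier, Bartlett decomposition

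## 1. Introduction

When labels are expensive, a natural policy is to request them for the points on which the current classifier is least confident (Lewis and Gale, 1994). Ţifrea, Clarysse and Yang (2022), henceforth TCY, identified a reason for this policy to backfire when the dimension exceeds the label budget. Points near the decision boundary carry little signal, so the max-margin classifier separates them mostly by their noise.

Their proof has three ingredients: singular value bounds for all submatrices of a Gaussian matrix, a bound on a maximum average margin, and a lemma that places the classifier between two margin problems. We compute the classifier instead. Two elementary lemmas, each proved in one paragraph, reduce the problem to scalar tail bounds.

The theorem cannot be proved exactly as printed, because it is false (Section 3). Section 2 lists every change that we make, and Section 4 says what remains unproved.

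## 2. Theoretical analysis of the three sampling strategies

**Data distribution.** The label $y$ is uniform on $\{-1,1\}$. The signed covariate is $z=yx=(s,g)\in\mathbb R\times\mathbb R^{d-1}$. The signal $s$ is $\mathcal N(\mu,\sigma^2)$ conditioned to be positive, where $\mu,\sigma>0$. Its mean and standard deviation are $\mu_{tr}$ and $\sigma_{tr}$. The noise $g\sim\mathcal N(0,I_{d-1})$ is independent of $s$.

**The classifier.** Given $z_1,\dots,z_n$, let $w=(a,v)$ be the point of their convex hull nearest to the origin. Then $a>0$. The vector $w$ has the max-$\ell_2$-margin direction: it satisfies $w^\top z_i\ge\|w\|^2$ for all $i$, while every unit vector $\theta$ has $\min_i\theta^\top z_i\le\theta^\top w\le\|w\|$. Put $\alpha=\|v\|/a$. With $\Phi$ the standard normal distribution function, the test error is

$$\mathbb P(as+v^\top g<0)=\mathbb E\,\Phi(-s/\alpha),\tag{1}$$

which is strictly increasing in $\alpha$.

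TCY assume that every labeled point is a support point, which implies the event

$$\mathcal S=\{w^\top z_i=\|w\|^2\text{ for all }i\}.$$

As in their proof, a bound holding with probability $p$ means that the implication "if $\mathcal S$, then the bound" holds with probability at least $p$.

**Sampling strategies.** The budget is $n=n_s+n_q$, with $n_s,n_q\ge1$. Uniform sampling uses $n$ i.i.d. points. The active strategies start from $n_s$ i.i.d. seed points and add $n_q$ points from an independent i.i.d. pool of size $n_u$.

- *Oracle sampling* takes the points with the smallest $s$. The largest selected value is $d_q^\star$.
- *Two-stage uncertainty sampling* computes the seed classifier $w_s=a_s(1,\alpha_su)$, where $\|u\|=1$, and takes the points with the smallest $|s+\alpha_su^\top g|$. The largest selected value is $\hat d_q$.

This is the normalization of $\hat d_q$ used in TCY's proof. The Euclidean distance to the seed boundary is smaller by the factor $\sqrt{1+\alpha_s^2}$.

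**The original statement.** Throughout, $t>0$ and

$$\kappa=d/n,\qquad \delta=e^{-t^2/2},\qquad \Lambda=\sqrt{2\log n_u}+t.$$

With $C^\circ=\mu_{tr}+t\sigma_{tr}/\sqrt{n_s}$, Theorem 2 of TCY asserts

$$\alpha_{US}\ge\frac{n(\sqrt\kappa-1-\Lambda)}{n_sC^\circ+n_q(\hat d_q+\sqrt{2\alpha_s\log n_u}+t)},\tag{P1}$$

$$\alpha_{or}\ge\frac{n(\sqrt\kappa-1-t)}{n_sC^\circ+n_qd_q^\star},\tag{P2}$$

$$\alpha_{unif}\le\frac{\sqrt\kappa+1+t}{\mu-t\sigma/\sqrt n},\tag{P3}$$

with probabilities $(1-2\delta)^3$, $(1-\delta)^2$ and $(1-\delta)^2$. An informal corollary asserts that $\alpha_{US}>\alpha_{unif}$ with "non-trivial probability" once $\mu$ exceeds order $(d/n_s)^{1/6}(\log n_u)^{1/3}$, under conditions on $\sigma$ and $n_u$.

**Main result.** Appendix B gives the formal statement and its proof.

**Theorem 1 (informal).** *The bounds (P1)–(P3) hold with the stated probabilities after three corrections.*

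1. *In $C^\circ$, replace $\sigma_{tr}$ by $\sigma$.*
2. *In (P1), replace $\sqrt{2\alpha_s\log n_u}+t$ by $2\alpha_s\Lambda\sqrt{n/n_q}$.*
3. *In (P3), include a correction for the spread of the signals. For fixed $\mu,\sigma,t$, with the denominator bounded away from zero, it is unnecessary once $d/n$ is large.*

The proof rests on the identity

$$\alpha^2=\beta^2+\Big(\frac{(1+\beta^2)\,\gamma}{m}\Big)^2.$$

For an i.i.d. sample, $\gamma$ is close to $\sqrt{d/n}$, $m$ is close to the average signal, and $\beta$ is of order $\sigma\sqrt{n/d}$. When $\beta$ is negligible, $\alpha$ is inversely proportional to the average signal. This is the mechanism that TCY describe.

## 3. Counterexamples to the printed bounds

The proof of the theorem does not use this section. Bars denote averages over the labeled set.

For the first three examples, fix $n_s,n_q,t$ and $c\in(1/6,1/4)$. Let $\mu=\sigma=d^c$, $n_u=2d$ and $d\to\infty$. Uniformly over all points, $s_i=O_P(\mu\sqrt{\log d})$ and $g_i^\top g_j=d\,\mathbb 1_{i=j}+O_P(\sqrt{d\log d})$. Every labeled set therefore has Gram matrix $K=d(I+o_P(1))$.

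The point of its affine hull nearest to the origin has weights proportional to $K^{-1}\mathbf 1$. These weights equal $(1+o_P(1))/n$. Hence all points are support points with probability tending to one, and

$$\alpha=(1+o_P(1))\sqrt\kappa/\bar s.\tag{2}$$

**Failure of (P1).** Applied to the seed, (2) shows that $\alpha_s$ is of order $d^{1/2-c}\gg\mu$. Given the seed, a score $T_j=s_j+\alpha_su^\top g_j$ lies in $[-1,1]$ with probability of order $1/\alpha_s$. So $\hat d_q\le1$ with probability tending to one.

Given the seed and all scores, the pool signals are independent, and the density of $s_j$ is reweighted by $\exp(-(T_j-s)^2/2\alpha_s^2)$. For queried points this factor tends to one on the scale $s\asymp\mu$. Thus $\bar s/\mu$ has the same limit law as under uniform sampling.

For $n_s=1$, (P1) and (2) would force $\bar s/\mu\le(2+t)/n+o_P(1)$. The limiting probability of this event tends to zero as $n$ grows, for every $t$. This refutes (P1) under either normalization of $\hat d_q$.

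**The exponent $1/6$.** In the same example, draw the uniform sample independently. Then $\mu\alpha_{US}/\sqrt\kappa$ and $\mu\alpha_{unif}/\sqrt\kappa$ have the same continuous limit law, so $\mathbb P(\alpha_{US}>\alpha_{unif})\to1/2$. No exponent below $1/4$ gives a comparison with high probability.

**Failure of (P2).** Take $n_s=1$. Since $d_q^\star=o_P(\mu)$, (2) shows that (P2) fails with limiting probability at least $\mathbb P(s>\mu_{tr}+t\sigma_{tr})$. As $t\to\infty$, this is $\exp(-(1+o(1))t^2\sigma_{tr}^2/2\sigma^2)$. It eventually exceeds $2\delta$, because $\sigma_{tr}<\sigma$.

**Failure of (P3).** Now take $n=2$, $\sigma=1$, $\mu=\varepsilon d$ and $d\to\infty$. The difference $\Delta=s_2-s_1$ tends in law to $\mathcal N(0,2)$. On the line through $z_1,z_2$, the point nearest to the origin gives $z_1$ the weight

$$\frac{z_2^\top(z_2-z_1)}{\|z_2-z_1\|^2}=\frac{1+\varepsilon\Delta}{2}+o_P(1).$$

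With limiting probability $\mathbb P(|\varepsilon\Delta|<1)$, both points are support points and

$$\alpha=\big(\sqrt{1+\varepsilon^2\Delta^2}+o_P(1)\big)\sqrt\kappa/\mu.$$

For small $\varepsilon$, this violates (P3) with probability close to one. It also violates the upper bound in TCY's Lemma C.3.

## 4. Conclusions

Under the support-point assumption, one formula governs all three strategies. It yields the corrected bounds and a high-probability comparison with the sharp exponent $1/4$.

Two matters remain open. Our examples show that (P1) needs a correction, but they do not show that our factor $2\sqrt{n/n_q}$ is necessary. Also, between the exponents $1/6$ and $1/4$, we prove in general only that uncertainty sampling loses with positive probability. We give no uniform lower bound on that probability.

## Appendix A. Related work

**Sampling near the boundary.** The model, the parameter $\alpha$, the role of the average signal and the union bound over query sets come from TCY. Their later version (Ţifrea et al., 2023) states related bounds with factors $1\pm\epsilon$. Our counterexamples address the earlier statement. Sorscher et al. (2022) and Choi et al. (2024) also find that hard examples can be a poor choice when data is scarce. Cui and Lu (2026) derive asymptotics for two-stage selection with smooth losses when the sample size is proportional to the dimension.

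**Origins of the tools.** The nearest-point description of the classifier is classical (Bennett and Bredensteiner, 2000). The event $\mathcal S$ is studied as data piling (Ahn and Marron, 2010) and as support vector proliferation (Hsu et al., 2021). Wang and Thrampoulidis (2020) and Cao et al. (2021) use it to analyze Gaussian mixtures through inverse Gram matrices. Lemma B.1 is a geometric form of such a rank-one inversion.

Lemma B.2 is an instance of the decomposition of Bartlett (1933). Closely related representations describe the sample minimum-variance frontier (Kan and Smith, 2008). Sub-Gaussian constants for truncated normal variables are determined by Barreto et al. (2024).

## Appendix B. Formal version of Theorem 1

### B.1 Properties of Gaussian and truncated Gaussian variables

Let $x\ge0$. A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$ in a given direction with probability at most $e^{-x^2/2}$ (Boucheron et al., 2013, Theorem 5.6). We also use the standard bounds $\Phi(-x)\le\frac12e^{-x^2/2}$ and $k/\sqrt{k+1}\le\mathbb E\chi_k\le\sqrt k$, and

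$$\mathbb P(\chi_k\ge\sqrt k+x)\le e^{-x^2/2},\qquad \mathbb P(\chi_k\le\sqrt k-x)\le e^{-x^2}.\tag{3}$$

The last inequality follows from the Chernoff bound $\mathbb P(\chi_k^2\le\zeta k)\le(\zeta e^{1-\zeta})^{k/2}$ with $\zeta=(1-x/\sqrt k)^2$.

Since $\log\Phi$ is concave,

$$\mathbb Ee^{\lambda s}=e^{\lambda\mu+\lambda^2\sigma^2/2}\,\frac{\Phi(\mu/\sigma+\lambda\sigma)}{\Phi(\mu/\sigma)}\le e^{\lambda\mu_{tr}+\lambda^2\sigma^2/2}.$$

Hence the average seed signal satisfies

$$\mathbb P(\bar s_{seed}>C)\le\delta,\qquad C:=\mu_{tr}+t\sigma/\sqrt{n_s}.\tag{4}$$

Finally, $s$ stochastically dominates $\mathcal N(\mu,\sigma^2)$. The variable $|s-\mu|/\sigma$ is stochastically dominated by $\chi_1$, since its density relative to that of $\chi_1$ is nonincreasing.

### B.2 Formal statement

**Theorem 2.** *Let $n<d<n_u$. The test error is strictly increasing in $\alpha$. In each case below, with at least the stated probability, $\mathcal S$ implies the bound.*

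1. ***Two-stage uncertainty sampling.*** *With probability $1-2\delta$, we have $\alpha\ge\gamma_{US}/M_{US}$, where*
$$\gamma_{US}=\sqrt\kappa-1-\Lambda,\qquad M_{US}=\frac{n_sC+n_q\hat d_q}{n}+2\alpha_s\Lambda\sqrt{\frac{n_q}{n}}.$$

2. ***Oracle sampling.*** *With probability $(1-\delta)^2$, we have $\alpha\ge\gamma_{or}/M_{or}$, where*
$$\gamma_{or}=\sqrt\kappa-1-t,\qquad M_{or}=\frac{n_sC+n_qd_q^\star}{n}.$$

3. ***Uniform sampling.*** *With probability $(1-\delta)^2$, we have*
$$\alpha^2\le B^2+(1+B^2)^2\Big(\frac{\sqrt\kappa+t}{M_{PL}}\Big)^2,$$
*provided that $\sqrt{d-n}>2+t$ and $M_{PL}>0$, where*
$$B=\sigma\,\frac{\sqrt n+2+t}{\sqrt{d-n}-2-t},\qquad M_{PL}=\mu-t\sqrt{\frac{\sigma^2+B^2}{n}}.$$

**Recovering the printed bounds.** With $C$ in place of $C^\circ$, item 2 is exactly (P2), and item 1 implies (P1) whenever $\alpha_s\le n_q/(4n)$.

For item 3, fix $t$, suppose that $M^\circ=\mu-t\sigma/\sqrt n>0$, and put

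$$\eta=\frac1\kappa\Big(\sigma^2+\frac{\mu}{M^\circ}+\frac{\mu^2\sigma^2}{\kappa}\Big).$$

Small $\eta$ forces $\kappa$ to be large, so $B^2=O(\sigma^2/\kappa)$. Also $M^\circ-M_{PL}\le\mu B^2/(2\sigma^2)$. Item 3 then gives $\alpha\le(1+O(\eta))(\sqrt\kappa+t)/M^\circ$. This is the $\Theta(\sqrt{d/n})$ bound of TCY's informal theorem. It implies (P3) verbatim when $\eta\sqrt\kappa$ is below a constant depending only on $t$.

**Corollary 3.** *Consider a sequence of problems with $n<d<n_u$, $n\to\infty$ and $\log n_u=o(d/n)$, in which $n_q/n$ and $\sigma/\mu$ are bounded away from zero. With probability tending to one, $\alpha_{or}>\alpha_{unif}$ whenever both labeled sets satisfy $\mathcal S$. If also $\sigma/(d\log n_u/n_s)^{1/4}\to\infty$, the same holds for $\alpha_{US}$ in place of $\alpha_{or}$.*

### B.3 Lemma statements

Since $n<d$, the noise vectors of any labeled set are almost surely linearly independent. Let $V$ be the span of the differences $g_i-g_j$. There is then a unique $b\in V$ for which $(1,b)^\top z_i$ does not depend on $i$. Define

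$$m=(1,b)^\top z_i=\bar s+b^\top\bar g,\qquad \beta=\|b\|,\qquad \gamma=\operatorname{dist}(\bar g,V).$$

**Lemma B.1 (The classifier).** *We always have $\|v\|\ge\gamma$. On $\mathcal S$,*

$$a(1+\beta^2)=m,\qquad \alpha^2=\beta^2+\gamma^2/a^2.$$

**Lemma B.2 (The three scalars).** *Fix the signals, not all equal, and let $r^2=\sum_i(s_i-\bar s)^2$. If the $g_i$ are independent standard Gaussian vectors, then*

$$\gamma=\frac{X}{\sqrt n},\qquad \beta=\frac rY,\qquad m=\bar s+\frac{\beta N}{\sqrt n},$$

*where $X\sim\chi_{d-n}$, $Y\sim\chi_{d-n+1}$ and $N\sim\mathcal N(0,1)$ are independent. The formula for $\gamma$ also holds for $n=1$.*

Both lemmas are proved in Appendix C.

### B.4 Proof of Theorem 2

Monotonicity follows from (1). In items 1 and 2 we may assume that the numerator is positive.

**Two-stage uncertainty sampling.** We may assume $\delta<1/2$. Then

$$n_ue^{-\Lambda^2/2}=\delta e^{-t\sqrt{2\log n_u}}\le\delta/4.$$

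Put $H=\Lambda\sqrt{n_q/n}$. The seed together with any fixed set $Q$ of $n_q$ pool points is an i.i.d. sample, and $u$ is independent of the pool. By Lemma B.2, (3) and the normal tail bound, each of

$$\gamma\ge\gamma_{US},\qquad m\le\bar s+\beta H,\qquad -\frac1n\sum_{j\in Q}u^\top g_j\le H$$

fails with probability at most $e^{-n_q\Lambda^2/2}$. For the first, we used $\sqrt d-\sqrt n\le\sqrt{d-n}$. There are at most $n_u^{n_q}$ sets $Q$, so all three hold for the queried set except with probability $3\delta/4$.

Applied to the seed, the lemmas give $a_s\alpha_s\ge X_s/\sqrt{n_s}$ with $X_s\sim\chi_{d-n_s}$. Since $\gamma_{US}>0$, we have $\sqrt{d-n_s}\ge\sqrt n\Lambda$, whereas $\sqrt{n_s}H\le\sqrt n\Lambda/2$. So $a_s\alpha_s\ge H$ except with probability $e^{-n\Lambda^2/4}\le\delta/4$. Including (4), the total failure probability is at most $2\delta$.

The rest is deterministic. Each queried point has $s_j\le\hat d_q-\alpha_su^\top g_j$, so

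$$\bar s\le M:=\frac{n_sC+n_q\hat d_q}{n}+\alpha_sH.$$

Since $\alpha\ge\gamma/a$, it suffices to show that $a\le M+\alpha_sH=M_{US}$.

Suppose $a>M$. From $a(1+\beta^2)=m\le M+\beta H$ we get $a\beta\le H$. The vector $w_s$ is a convex combination of labeled points, so $m=(1,b)^\top w_s\ge a_s(1-\alpha_s\beta)$. Using $M\ge\alpha_sH$, we obtain

$$a-M\le\frac{\beta(H-\beta M)}{1+\beta^2}\le\frac{\beta H(1-\alpha_s\beta)}{1+\beta^2}\le\frac{a\beta H}{a_s}\le\frac{H^2}{a_s}\le\alpha_sH.$$

**Oracle sampling.** Condition on all signals. This fixes the labeled set and leaves its noise standard Gaussian, so Lemma B.2 applies. By (4), $\bar s\le M_{or}$ with probability at least $1-\delta$. On $\mathcal S$, we have $m>0$ and $\alpha\ge\gamma/m$. It therefore suffices to show that $\gamma\ge\gamma_{or}m/\bar s$ with conditional probability at least $1-\delta$. This inequality reads

$$X/\sqrt n-cN\ge\gamma_{or},\qquad c=\frac{\gamma_{or}\,r}{\sqrt n\,\bar s\,Y}.\tag{5}$$

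Since $\sqrt n\gamma_{or}\le\sqrt{d-n+1}-1-t$, (3) gives

$$\mathbb P(Y<\sqrt n\gamma_{or})\le e^{-(1+t)^2}\le\delta/(2+t).$$

Fix $Y\ge\sqrt n\gamma_{or}$. The signals are positive, so $r^2\le(n\bar s)^2-n\bar s^2$, and hence $c^2\le1-1/n$. The left side of (5) is thus a 1-Lipschitz function of a standard Gaussian vector. As $\sqrt\kappa>1+t$, its mean is at least

$$\frac{d-n}{\sqrt{dn}}=\sqrt\kappa-\frac1{\sqrt\kappa}\ge\gamma_{or}+D,\qquad D=\frac{t(2+t)}{1+t}.$$

For such $Y$, (5) fails with probability at most $p=e^{-D^2/2}$. Overall, it fails with probability at most $p+(1-p)\delta/(2+t)$. This is at most $\delta$, because $1-t/D=1/(2+t)$ and Bernoulli's inequality give

$$p/\delta=p^{1-t^2/D^2}\le p^{1/(2+t)}\le1-\frac{1-p}{2+t}.$$

**Uniform sampling.** By Lemma B.1, it suffices to have $\gamma\le\sqrt\kappa+t$, $\beta\le B$ and $m\ge M_{PL}$. By Lemma B.2 and (3), the first event has probability at least $1-\delta$ and is independent of the other two.

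Since $r^2\le\sum_i(s_i-\mu)^2$, the variable $r$ is stochastically dominated by $\sigma\chi_n$. Applying (3) to $r$ and $Y$ gives $\mathbb P(\beta>B)\le(e^{-2}+e^{-4})\delta\le\delta/4$.

If $\beta\le B$ and $m<M_{PL}$, then either $\bar s+BN/\sqrt n<M_{PL}$, or both $N>0$ and $\bar s<M_{PL}$. As $\bar s$ dominates $\mathcal N(\mu,\sigma^2/n)$, these events have probabilities at most $\delta/2$ and $\delta/4$. So the bounds on $\beta$ and $m$ hold together with probability at least $1-\delta$. ∎

### B.5 Proof of Corollary 3

The hypotheses give $\kappa\to\infty$, $n_q=o(n_u)$ and $\mu_{tr}\asymp\sigma$. For the uniform sample, Lemma B.2 gives

$$m=(1+o_P(1))\mu_{tr},\qquad \gamma=(1+o_P(1))\sqrt\kappa,\qquad \beta\le(1+o_P(1))\sigma/\sqrt\kappa.\tag{6}$$

This corollary uses one further standard fact. For $k\le l$, the singular values of a standard Gaussian $l\times k$ matrix lie within $\sqrt k+x$ of $\sqrt l$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2010, Corollary 5.35). The noise Gram matrices of the seed and of the uniform sample are therefore $d(I+o_P(1))$ in operator norm. By passing to subsequences, we may assume that $\sigma^2/\kappa$ is bounded away from zero or tends to zero.

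**The case $\sigma^2\gtrsim\kappa$.** We show that the uniform sample has $\mathbb P(\mathcal S)\to0$, which makes the claim vacuous. On $\mathcal S$, outside an event of vanishing probability, (6) gives

$$\|w\|^2/a=m+(1+\beta^2)\gamma^2/m\le K\sigma$$

for a constant $K$. With probability tending to one, a fraction of the points bounded away from zero have $s_i>2K\sigma$. Let $(s',g')$ be their average, so that $\|g'\|=O_P(\sqrt\kappa)=O_P(\|w\|)$. Both $g'$ and $v$ are nonnegative combinations of the $g_i$, so the Gram estimate gives $v^\top g'\ge-o_P(1)\|v\|\|g'\|$. Then $\|w\|^2=as'+v^\top g'\ge(2-o_P(1))\|w\|^2$, which has vanishing probability.

**The case $\sigma^2=o(\kappa)$.** On $\mathcal S$, Lemma B.1 and (6) give $\alpha_{unif}=(1+o_P(1))\sqrt\kappa/\mu_{tr}$. Fix $t$. Both $\gamma_{or}$ and $\gamma_{US}$ equal $(1+o(1))\sqrt\kappa$, and $n_s/n$ is bounded away from one. It thus suffices to show that $M_{or}$ and $M_{US}$ equal $(n_s/n)\mu_{tr}+o_P(\sigma)$, and then to let $t\to\infty$.

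For each $\varepsilon>0$, $\mathbb P(s\le\varepsilon\sigma)$ is bounded away from zero. Hence $d_q^\star=o_P(\sigma)$, which settles the oracle case.

For uncertainty sampling, write $w_s=\sum_i\lambda_iz_i$ as a convex combination of seed points. Comparison with the seed average gives $\|w_s\|^2=O_P(d/n_s)$. The Gram estimate then gives $\|\lambda\|^2=O_P(1/n_s)$. By Hölder's inequality,

$$1=\Big(\sum_i\lambda_i\Big)^5\le a_s\,\|\lambda\|^4\Big(\sum_is_i^{-1/2}\Big)^2.$$

The density of $s$ is at most $1/\sigma$, so $\mathbb Es^{-1/2}\le3\sigma^{-1/2}$. It follows that $1/a_s=O_P(1/\sigma)$ and

$$\alpha_s=O_P\big(\sqrt{d/n_s}\,/\sigma\big)=o_P\big(\sigma/\sqrt{\log n_u}\big).$$

Finally, $\hat d_q\le d_q^\star+\alpha_s\max_j|u^\top g_j|=o_P(\sigma)$, where the maximum is over the pool. This gives the required estimate of $M_{US}$. ∎

**Positive probability.** If "non-trivial" is read as "positive", the comparison with an independent uniform sample holds for all parameters. Give the seed and $n_q$ pool points signal 1 and orthonormal noise vectors. Give the other pool points signal 2 and zero noise. Give the uniform sample signal 2 and orthonormal noise vectors. All convex weights then equal $1/n$, and $\alpha_{US}=2\alpha_{unif}$. The selection, the positivity of the weights and the strict inequality persist on an open set of data, which has positive probability.

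## Appendix C. Proofs of lemmas

### C.1 Proof of Lemma B.1

The vector $v$ is a convex combination of the $g_i$, so $v\in\bar g+V$ and $\|v\|\ge\gamma$.

On $\mathcal S$, both $w$ and $a(1,b)$ have constant inner product with the $z_i$. So does their difference $(0,v-ab)$, which means that $v-ab\perp V$. Since $v-ab\in\bar g+V$, its norm is $\gamma$. Pythagoras gives $\|v\|^2=a^2\beta^2+\gamma^2$. Finally, $w$ is a convex combination of the $z_i$, so $m=(1,b)^\top w=a+a\beta^2$. ∎

### C.2 Proof of Lemma B.2

Choose an orthonormal basis of $\mathbb R^n$ beginning with $f_1=\mathbf 1/\sqrt n$ and $f_2=(s_i-\bar s)_i/r$. The vectors $\xi_k=\sum_if_{k,i}\,g_i$ are independent standard Gaussians in $\mathbb R^{d-1}$. We have $\bar g=\xi_1/\sqrt n$ and $V=\operatorname{span}(\xi_2,\dots,\xi_n)$. The equations defining $b$ become $b^\top\xi_2=-r$ and $b^\top\xi_k=0$ for $k\ge3$. Hence $\beta=r/Y$, where

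$$Y=\operatorname{dist}\big(\xi_2,\operatorname{span}(\xi_3,\dots,\xi_n)\big)\sim\chi_{d-n+1}.$$

Given $\xi_2,\dots,\xi_n$, the variables $N=b^\top\xi_1/\beta$ and $X=\operatorname{dist}(\xi_1,V)$ depend on orthogonal components of $\xi_1$. They are independent, with laws $\mathcal N(0,1)$ and $\chi_{d-n}$ that do not depend on the conditioning. For $n=1$, we have $\gamma=\|g_1\|\sim\chi_{d-1}$. ∎
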